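# Emergence of No-Regret In-Context Control under Reinforcement Pretraining with Chain of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context reinforcement learning (ICRL), a frozen network improves on a new task by reading its own experience. This ability appears in practice after pretraining on rewards alone. Existing theory, however, either sets the weights by hand, studies minimizers of a loss, or trains against a teacher algorithm. We prove that reward-only pretraining produces it. We train every weight of a randomly initialized one-block Transformer with Chain of Thought (CoT) by actor-critic with a log barrier. For every distribution over tabular episodic MDPs with a bounded distribution mismatch coefficient, the trained network has regret $\tilde O(\sqrt K)$ over $K$ episodes of a fresh task. This rate is optimal in $K$ up to logarithms, and the width, CoT length and number of pretraining tasks are all polynomial. For wide dense networks, we also identify the learned algorithm as a Bayesian form of inverse gap weighting. A shift of the task distribution by a density ratio $\rho$ then increases the regret bound only logarithmically in $\rho$.

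## 1 Introduction

A reinforcement learning (RL) agent usually adapts to a task by changing its parameters. In in-context reinforcement learning (ICRL), the agent is pretrained on many tasks and then frozen. It adapts to a new task only through a context that records its interactions.

There are two main ways to obtain such an agent. Supervised pretraining imitates an existing algorithm or an expert (Laskin et al., 2023; Lee et al., 2023). Reinforcement pretraining runs an ordinary RL method, typically actor-critic, across tasks (Duan et al., 2016; Wang et al., 2016). The second is the puzzling one. The network is never shown how to explore, evaluate a policy or plan, yet it learns to do so.

The theory of reinforcement pretraining has concentrated on policy evaluation. Wang et al. (2025a,b) construct Transformers whose layers perform temporal difference (TD) learning, and show that these weights lie in an invariant set of pretraining and minimize a pretraining loss. Our starting point is Xie et al. (2026a), who bring Chain of Thought (CoT) into this picture. With their weights, each thought is a batch TD update, and the error falls with the CoT length to a statistical floor. Their weights also minimize a pretraining loss in the limit of long CoT. None of these results says that pretraining reaches good weights. For control, convergence is known when the network imitates a teacher and starts near a solution (Liang and Lai, 2026; Mo et al., 2026).

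The basic question has therefore remained open: *does training on rewards, from a random initialization and in polynomial time, produce a network that is itself an efficient RL algorithm?* We show that it does, in three steps.

1. We identify a role for CoT in training. With long CoT, pretraining makes the true actor-critic gradient nearly orthogonal, on average, to every hidden feature of the network. This holds for any bounded Lipschitz architecture and any task sequence (Theorem 1).
2. We prove that for a Transformer of polynomial size, this orthogonality forces $\tilde O(\sqrt K)$ in-context regret. This is our main result (Theorem 2). It requires no symmetry or diversity of the task distribution.
3. For wide dense networks, we characterize the learned algorithm and bound its regret under task shift (Theorems 3 and 4).

## 2 Background

**Notation.** We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $x_+=\max(x,0)$. The map $\mathrm{clip}$ projects each coordinate onto $[0,1]$. Standard basis vectors are written $e$ with a subscript. Each occurrence of $\mathrm{poly}$ is a universal polynomial.

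### 2.1 Episodic Reinforcement Learning

Fix $S$ states, $A\ge2$ actions, a horizon $H\le S$ and a number of episodes $K\ge 2$. Let $d\doteq SA$ and $\iota\doteq\log(2dK)$.

A *task* $\mathcal M$ is an MDP on these states and actions with an initial distribution $p_0$. Taking action $a$ in state $s$ gives a reward in $[0,1/H]$ with mean $r(s,a)$. Independently, it gives a next state drawn from $p(\cdot|s,a)$, which may be a terminal symbol $\bot$. Every path from every state reaches $\bot$ within $H$ steps. Hence no state is visited twice in an episode, and all returns lie in $[0,1]$. A finite-horizon MDP takes this form once time is included in the state.

For a policy $\pi$, let $J(\pi)$ be the expected return, let $v_\pi$ and $q_\pi$ be the value functions, and let $\mathrm{Adv}_\pi(s,a)\doteq q_\pi(s,a)-v_\pi(s)$. Let $d_\pi(s)$ be the probability that an episode visits $s$, and set
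$$d_\pi(s,a)\doteq d_\pi(s)\pi(a|s),\qquad \|f\|_\pi^2\doteq\sum_{s,a}d_\pi(s,a)f(s,a)^2 .$$

We use the distribution mismatch condition of policy gradient theory (Kakade and Langford, 2002; Agarwal et al., 2021).

**Assumption 1.** There is $\kappa\ge1$ such that each task has an optimal policy $\pi_*$ with $d_{\pi_*}(s)\le\kappa\, d_\pi(s)$ for all $s$ and $\pi$.

Bandits and contextual bandits satisfy this with $\kappa=1$. It also holds whenever every policy visits every state with probability at least $1/\kappa$. The agent does not need to know $\kappa$.

### 2.2 Actor-Critic with a Log Barrier

An actor is a table of logits $w\in\mathbb R^d$, with policy $\pi=\pi_w$ given by $\pi(a|s)\propto\exp w(s,a)$. A critic is a table $q\in\mathbb R^d$, with state values $v(s)\doteq\sum_a\pi(a|s)q(s,a)$. Given an episode $(s_j,a_j)_j$ of $\pi$ with returns-to-go $G_j$, Monte Carlo actor-critic ascends
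$$
\ell(w,q)\doteq\sum_j\big(G_j-v(s_j)\big)\log\pi_w(a_j|s_j)+\lambda\sum_{s,a}\log\pi_w(a|s)-\frac12\sum_j\big(q(s_j,a_j)-G_j\big)^2. \tag{1}
$$
The baseline $v$ is held constant when differentiating. The middle term is the log barrier, and we fix $\lambda\doteq K^{-1/2}$.

By the policy gradient theorem, for any baseline, the gradient $\hat g=(\nabla_w\ell,\nabla_q\ell)$ has mean $g(w,q)=(g^{\mathrm a},g^{\mathrm c})$, where
$$
\begin{aligned}
g^{\mathrm a}(s,a)&=d_\pi(s,a)\,\mathrm{Adv}_\pi(s,a)+\lambda\big(1-A\pi(a|s)\big),\\
g^{\mathrm c}(s,a)&=d_\pi(s,a)\,\big(q_\pi(s,a)-q(s,a)\big).
\end{aligned} \tag{2}
$$

### 2.3 Transformers and Chain of Thought

As in Huang et al. (2025) and Xie et al. (2026a), thoughts are continuous, and each is the previous thought plus the output of the network. Here a *thought* is a pair $(w,q)\in\mathbb R^d\times[0,1]^d$.

Tokens lie in $[0,1]^D$ with $D\doteq dS+4d+S$. A transition $(s,a,r,s')$ and a thought are embedded as
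$$z=(e_{sa},\ r\,e_{sa},\ e_{sas'},\ 0,\ 0,\ 0),\qquad y=(0,\ 0,\ 0,\ \pi_w,\ q,\ v),$$
where $e_{sa\bot}=0$. The context $Z$ has a zero start column and one column for each transition seen so far in the task.

The newest thought attends to $Z$ and then passes through an MLP of width $m$:
$$
x=y+PZ\,\mathrm{softmax}(Z^\top Qy),\qquad h_\phi(Z,w,q)=\mathrm{ReLU}(Ux+b). \tag{3}
$$
We call $h_\phi$ the *backbone*, with parameters $\phi=(P,Q,U,b)$. Writing $h=h_\phi(Z,w_{t-1},q_{t-1})$, the next thought $(w_t,q_t)$ is
$$
w_t=w_{t-1}+W^{\mathrm a}h,\qquad \tilde q_t=q_{t-1}+W^{\mathrm c}h,\qquad q_t=\mathrm{clip}(\tilde q_t). \tag{4}
$$
The full parameter is $\theta=(W,\phi)$, where $W$ stacks $W^{\mathrm a}$ and $W^{\mathrm c}$.

**Initialization.** We set $W=0$, $Q=0$ and $P=I$. Each row of $U$ has $c$ nonzero entries, at uniformly random positions and with values uniform on $[-1,1]$. The entries of $b$ are uniform on $[-3,3]$. All draws are independent. We call $c$ the *fan-in*. Zero output and query weights (Yang et al., 2022) and sparse rows (Martens, 2010) are known initialization schemes. Every entry is trained afterwards.

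**Inference.** On a new task, the agent starts from the thought $(0,0)$ and iterates (4) with $\theta$ frozen. After each thought it flips an independent coin with success probability $1/T$. On success, it plays one episode with its current policy, appends the transitions to $Z$, and resumes thinking. Thus $T$ is the mean CoT length per episode. If the episodes are played at thoughts $t_1<\dots<t_K$, the in-context regret is
$$\mathrm{Reg}(\theta,\mathcal M)\doteq\mathbb E\sum_{k=1}^K\big(J(\pi_*)-J(\pi_{w_{t_k}})\big).$$

## 3 Pretraining with CoT Makes the Gradient Orthogonal to the Features

Pretraining applies stochastic gradient ascent to (1) across tasks.

> **Algorithm 1: Multi-Task Actor-Critic with Chain of Thought**
>
> For $i=0,\dots,N-1$:
> 1. Receive a task $\mathcal M_i$.
> 2. Run inference on $\mathcal M_i$ for $K$ episodes with $\theta_i$ frozen.
> 3. Set $\theta_{i+1}=\theta_i+\frac\eta K\sum_{k=1}^K\nabla_\theta\,\ell_k(w_{t_k},\tilde q_{t_k})$.

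Here $\ell_k$ is (1) on episode $k$, with the baseline of the thought $(w_{t_k},q_{t_k})$. As usual for autoregressive models, earlier tokens are treated as data. The gradient therefore passes only through the forward pass that produced thought $t_k$. The only signal from the task is the episode played after that thought.

The task $\mathcal M_i$ may depend arbitrarily on the past, including on $\theta_i$. We call any such selection rule a *curriculum*.

This section uses only the following property of the architecture.

**Definition 1.** A backbone with initial parameter $\phi_0$ is *$B$-regular*, for $B\ge1$, if the following hold for all contexts and thoughts.

- On the ball $\|\phi-\phi_0\|\le1$, we have $\|h_\phi\|\le B$, the map $\phi\mapsto h_\phi$ is $B$-Lipschitz, and the Jacobian used in backpropagation has spectral norm at most $B$.
- The map $(w,q)\mapsto h_{\phi_0}(Z,w,q)$ is $B$-Lipschitz.

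**Lemma 1.** For every fan-in and every draw of the initialization, the backbone (3) is $B$-regular with $B=10\sqrt m\,D^2$.

Appendix B.1 gives the proof. Fix the initialization. Let $\bar{\mathbb E}$ denote expectation over the pretraining run and over independent uniform indices $i\in\{0,\dots,N-1\}$ and $k\in\{1,\dots,K\}$. Inside $\bar{\mathbb E}$, the task is $\mathcal M_i$, and $(Z,w,q)$ are the context and thought at the start of its $k$-th episode. Define
$$L\doteq4d^2,\qquad \varepsilon\doteq\min(T,N)^{-1/4}.$$

**Theorem 1.** Run Algorithm 1 with any $B$-regular backbone, $W_0=0$ and $\eta=1/(2LB^2N)$. For every curriculum,
$$\big\|\bar{\mathbb E}\big[g(w,q)\,h_{\phi_0}(Z,w,q)^\top\big]\big\|\le 8LB\varepsilon .$$

Appendix B.2 gives the proof. The inner product of $W^{\mathrm a}$ with its own update measures how much one thought improves the regularized return. Along a chain of thoughts these improvements telescope, so to first order their average is at most $1/T$, *whatever the weights are*. Hence $W^{\mathrm a}$ stays small. The critic's target then moves slowly, and the same argument keeps $W^{\mathrm c}$ small. Since $W$ is the running sum of the updates $\hat gh^\top$, the average update must be small.

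We use this stepsize in the rest of the paper, with $B$ from Lemma 1.

## 4 Emergence of No-Regret Control

To turn orthogonality into regret, we exhibit two *test directions* that can be computed from the context and the thought. Each has a large inner product with $g$ unless the agent is doing well. They appear only in the analysis.

Let $n(s,a)$ count the visits to $(s,a)$ in $Z$, and let $n^+\doteq\max(n,1)$. Let $\hat r$ and $\hat p$ be the reward sums and transition counts divided by $n^+$. Their error is
$$\beta(s,a)\doteq\sup_{v'\in[0,1]^S}\Big|\hat r(s,a)-r(s,a)+\sum_{s'\neq\bot}(\hat p-p)(s'|s,a)\,v'(s')\Big| .$$

The critic's test is a batch TD direction, a tabular analogue of the update that Xie et al. (2026a) build into their weights:
$$f^{\mathrm c}(s,a)\doteq\hat r(s,a)+\sum_{s'\ne\bot}\hat p(s'|s,a)v(s')-q(s,a).$$

**Lemma 2.** For every task, context and thought,
$$\langle f^{\mathrm c},g^{\mathrm c}\rangle\ge\frac{\|q_\pi-q\|_\pi^2}{4H^2}-H^2\|\beta\|_\pi^2 .$$

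The actor's test raises the logit of every action that either looks good or is played too rarely to be ruled out:
$$f^{\mathrm a}(s,a)\doteq\frac{\chi(s,a)}{\pi(a|s)+\lambda},\qquad \chi(s,a)\doteq\mathrm{clip}\Big(2+\frac{4\pi(a|s)}{\lambda}\big(q(s,a)-v(s)\big)\Big).$$

**Lemma 3.** For every task and thought,
$$\langle f^{\mathrm a},g^{\mathrm a}\rangle\ge\sum_{s,a}d_\pi(s)\,\mathrm{Adv}_\pi(s,a)_+-\lambda dA-\frac{\|q_\pi-q\|_\pi^2}{\lambda}.$$

Appendices C.1 and C.2 prove these lemmas. Both measure errors under the policy that is actually played. This lets us sum the statistical errors without knowing how the network explores.

**Lemma 4.** Consider any agent that plays policies $\pi_1,\dots,\pi_K$ on a fixed task. Let $n_k$ and $\beta_k$ refer to the start of episode $k$. For $\delta'\in(0,1)$, let $\omega(\delta')\doteq2\log(2^{S+1}dK/\delta')$. With probability at least $1-\delta'$, we have $\beta_k^2\le\omega(\delta')/n_k^+$ entrywise for all $k$. Moreover,
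$$\mathbb E\sum_k\sum_{s,a}\frac{d_{\pi_k}(s,a)}{n_k^+(s,a)}\le2d\iota,\qquad \mathbb E\sum_k\|\beta_k\|_{\pi_k}^2\le14Sd\iota^2 .$$

It remains to show that the initial features approximately span the tests. At initialization, the MLP input $x^0\in[0,1]^D$ is $y$ plus the average column of $Z$. Call a map $f(Z,w,q)\in\mathbb R^{2d}$ *$\Lambda$-simple* if each of its coordinates is a sum of at most $\Lambda$ terms of the following kind. Each term is a function of three coordinates of $x^0$ that is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $[0,1]^3$.

**Lemma 5.** Let $c=3$ and $\zeta,\delta\in(0,1/2)$. There is $V_0=\mathrm{poly}(D,\Lambda,1/\zeta)$ such that, if $m\ge V_0\log(1/\delta)$, the following holds with probability at least $1-\delta$. For every $\Lambda$-simple $f$, some matrix $V$ with $\|V\|\le V_0$ satisfies $\|Vh_{\phi_0}-f\|\le\zeta$ on all inputs.

Appendices C.3 and C.4 prove Lemmas 4 and 5. We can now state the main result.

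**Theorem 2.** Let $c=3$, $\delta\in(0,1/2)$ and $m\ge\mathrm{poly}(d,K)\log(1/\delta)$. There is $C_{\mathrm{Thm2}}=\mathrm{poly}(d,K)\sqrt m$ such that the following holds with probability at least $1-\delta$ over the initialization. For all $T,N\ge1$ and every curriculum whose tasks satisfy Assumption 1,
$$
\frac1N\sum_{i=0}^{N-1}\mathbb E\,\mathrm{Reg}(\theta_i,\mathcal M_i)\le\kappa\Big(60H^4d^2\iota^2\sqrt K+\frac{C_{\mathrm{Thm2}}}{\min(T,N)^{1/4}}\Big). \tag{5}
$$
The thoughts also evaluate their own policies:
$$
K\,\bar{\mathbb E}\|q-q_\pi\|_\pi^2\le57H^4Sd\iota^2+\frac{C_{\mathrm{Thm2}}}{\min(T,N)^{1/4}}. \tag{6}
$$

Appendix C.5 gives the proof. Each bound is a statistical floor plus a term that vanishes with longer CoT and more pretraining. Xie et al. (2026a) obtain a decomposition of this kind for policy evaluation with constructed weights. Here it holds for control, with the weights that training produces.

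Let $\hat\theta$ be a checkpoint drawn uniformly from $\theta_0,\dots,\theta_{N-1}$.

**Corollary 1.** On the event of Theorem 2, take $T=N=\lceil C_{\mathrm{Thm2}}^4\rceil$. Pretraining then uses $\mathrm{poly}(d,K,m)$ arithmetic operations in expectation.

1. If the tasks are i.i.d. from any distribution $\mathcal D$ satisfying Assumption 1, then on a fresh task $\mathcal M\sim\mathcal D$,
$$\mathbb E\,\mathrm{Reg}(\hat\theta,\mathcal M)\le61\kappa H^4d^2\iota^2\sqrt K .$$
2. Fix any class of tasks satisfying Assumption 1. If each $\mathcal M_i$ maximizes $\mathrm{Reg}(\theta_i,\cdot)$ over the class up to an additive $1$, then
$$\mathbb E\sup_{\mathcal M}\mathrm{Reg}(\hat\theta,\mathcal M)\le62\kappa H^4d^2\iota^2\sqrt K .$$

Appendix C.6 gives the proof. The dependence on $K$ is optimal up to logarithms. Indeed, for $K\ge A$ there is a distribution over Bernoulli bandits on which every algorithm has regret $\Omega(\sqrt{AK})$ (Auer et al., 2002).

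Some condition like Assumption 1 is necessary for Algorithm 1. Consider a task in which only one sequence of $H$ actions is rewarded. At $\theta_0$ the policy is uniform and $q=0$, so an unrewarded episode gives a zero gradient. With probability at least $1-NKA^{-H}$, the parameters never move.

## 5 The Emergent Algorithm and Its Robustness to Task Shift

We next ask which algorithm is learned when width is not a constraint. Throughout this section, the fan-in is $c=D$, rewards lie in $\{0,1/H\}$, and the tasks are i.i.d. from a prior $\mathcal D$. We do not claim polynomial bounds on $m$, $T$ or $N$ here.

Let $\mathbb E_Z$ denote expectation over the posterior on tasks given $Z$. Define $\bar g(Z,w,q)\doteq\mathbb E_Z\,g(w,q)$ and $\bar d(s)\doteq\mathbb E_Z\,d_\pi(s)$.

**Theorem 3.** Fix $\xi,\delta\in(0,1)$. For every sufficiently large $m$, with probability at least $1-\delta$ over the initialization,
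$$\bar{\mathbb E}\|\bar g\|^2\le\xi\quad\text{for all sufficiently large $T$ and $N$.} \tag{7}$$
Moreover, $\bar g=0$ if and only if, for all $(s,a)$,
$$
\bar d(s)\,q(s,a)=\mathbb E_Z\big[d_\pi(s)\,q_\pi(s,a)\big],\qquad
\pi(a|s)=\frac1{A+\sqrt K\,\bar d(s)\big(v(s)-q(s,a)\big)}. \tag{8}
$$

Appendix D.1 gives the proof. Thus the trained CoT solves (8) with an arbitrarily small mean-square residual $\bar g$. The first equation says that the critic is a visitation-weighted posterior mean of the action values. The second says that the actor applies inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) to that critic.

Now let the test distribution satisfy $\mathcal D'\le\rho\mathcal D$ as measures. A direct change of measure multiplies the regret by $\rho$. The learned algorithm does much better.

**Theorem 4.** Suppose that $d_\pi(s)\ge1/\kappa$ for all $s$ and $\pi$ in $\mathcal D$-almost every task. Fix $\rho\ge1$, and suppose $\bar{\mathbb E}\|\bar g\|^2\le1/(16\rho K^2)$, as provided by Theorem 3. There is a universal constant $C_{\mathrm{Thm4}}$ such that, for every $\mathcal D'\le\rho\mathcal D$ and a fresh task $\mathcal M\sim\mathcal D'$,
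$$\mathbb E\,\mathrm{Reg}(\hat\theta,\mathcal M)\le C_{\mathrm{Thm4}}\,\kappa S^3d\,\iota\,(\iota+\log\rho)\sqrt K. \tag{9}$$

**Corollary 2.** Under the conditions of Theorem 4, fix a task $\mathcal M_*$. Suppose $\mathcal D$ gives mass at least $1/\rho$ to the tasks whose initial, transition and reward distributions are each within total variation $1/(3HK^2)$ of those of $\mathcal M_*$. Then $\mathbb E\,\mathrm{Reg}(\hat\theta,\mathcal M_*)$ is at most the right side of (9) plus $2$.

Appendices D.2 and D.3 give the proofs. For example, fix the graph of allowed transitions and a uniform $p_0$, so that $\kappa=S$. Draw all transition vectors and reward probabilities independently and uniformly. Then $\rho=(3HK^2)^{d(S+1)}$ works for every task of this form. The trained network therefore has expected regret $\tilde O(\mathrm{poly}(d)\sqrt K)$ on *each* of them. This includes tasks with deterministic rewards, which pretraining almost surely never draws.

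## 6 Related Works

**Reinforcement pretraining.** Duan et al. (2016) and Wang et al. (2016) observed that actor-critic training across tasks produces networks that learn in context. Kveton et al. (2020) optimize parametric bandit policies by gradient ascent. Park et al. (2024) characterize minimizers of a regret loss. The works closest to ours are Wang et al. (2025a,b) and Xie et al. (2026a,b). We depart from them in that (i) we analyze the training trajectory, (ii) we treat control with exploration, and (iii) we train all entries of the weight matrices. In the other direction, Xie et al. (2026a) allow linear function approximation, and their constructed weights converge geometrically in the CoT length. Our results do not subsume these.

**Pretraining with other targets.** Lee et al. (2023) and Lin et al. (2024) obtain regret bounds for models that fit an expert or a teacher algorithm. They do not analyze the optimization. Liang and Lai (2026) and Mo et al. (2026) prove local convergence to weights that imitate SARSA, actor-critic and Q-learning updates. Their conclusions recover specific weights, whereas ours concern behavior. To our knowledge, Theorem 2 is the first polynomial-time regret guarantee for a Transformer pretrained on rewards alone from a random initialization.

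**Techniques.** The norm argument in Theorem 1 descends from the perceptron proof (Novikoff, 1962), approachability (Blackwell, 1956) and defensive forecasting (Vovk et al., 2005). Angelopoulos et al. (2025) call a vanishing average gradient *gradient equilibrium*, and Lee et al. (2026) show that it is equivalent to approachability. Orthogonality to a class of tests is related to multicalibration (Hébert-Johnson et al., 2018). Zhang et al. (2024) use telescoping along the iterates of a map to obtain fixed points in expectation, and Cutkosky et al. (2023) choose optimizer increments by online learning. Our observation is that CoT generation supplies this telescoping during ordinary actor-critic training.

Lemma 2 is an episodic form of the positivity of on-policy TD (Tsitsiklis and Van Roy, 1997). Lemma 3 combines ideas from the log barrier analysis of Agarwal et al. (2021) and the regression-to-regret argument of Foster and Rakhlin (2020). Lemmas 4 and 5 use standard methods.

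## 7 Conclusion

Actor-critic pretraining turns a randomly initialized Transformer with CoT into an RL algorithm with $\tilde O(\sqrt K)$ regret, using polynomial resources. The CoT keeps the average training gradient small, and two explicit tests show that an agent with large regret cannot have a small average gradient.

The result has several limitations. The tasks are tabular and satisfy a coverage condition. The polynomials have high degree, and the guarantee concerns a random checkpoint. The backbone stays near its initialization, so attention remains nearly uniform and the proof does not describe feature learning. The critic is trained on Monte Carlo returns, and the telescoping argument does not apply to semi-gradient TD targets. We report no experiments.

## A Auxiliary Lemmas and Definitions

**Lemma 6** (Performance difference; Kakade and Langford, 2002)**.** For every policy $\pi$,
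$$J(\pi_*)-J(\pi)=\sum_{s,a}d_{\pi_*}(s,a)\,\mathrm{Adv}_\pi(s,a).$$

For a fixed task, define
$$F(w)\doteq J(\pi_w)+\lambda\sum_{s,a}\log\pi_w(a|s),\qquad \Psi(w,q)\doteq-\frac12\,\mathbb E_{\pi_w}\sum_j\big(q(s_j,a_j)-G_j\big)^2 .$$
Then $g^{\mathrm a}=\nabla F(w)$ and $g^{\mathrm c}=\nabla_q\Psi(w,q)$.

**Lemma 7.** With $L=4d^2$, the following hold.

1. $F(w)\le F(0)+1$, and $\nabla F$ is $L$-Lipschitz.
2. $\Psi(w,\cdot)$ is concave and $\Psi(w,\mathrm{clip}(q))\ge\Psi(w,q)$. For $q\in[0,1]^d$, we have $-L\le\Psi(w,q)\le0$, and $\Psi(\cdot,q)$ is $L$-Lipschitz.
3. If $q\in[-1,2]^d$ and the baseline lies in $[0,1]$, then $\|\hat g\|\le L$ and hence $\|g\|\le L$. Also, $g$ is $1$-Lipschitz in $q$.

*Proof.* Let $\sigma\doteq\sum_j\nabla_w\log\pi_w(a_j|s_j)$ be the score of an episode. Its summands have norm at most $\sqrt2$ and lie in the coordinate blocks of distinct states. Hence $\|\sigma\|^2\le2H$. The nonzero blocks of $\nabla_w\sigma$ have the form $-(\mathrm{diag}(\pi)-\pi\pi^\top)$, so $\|\nabla_w\sigma\|_2\le1$.

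For part 1, $J\in[0,1]$ and the barrier is maximized at $w=0$. The Hessian of $J$ is $\mathbb E[G_1(\sigma\sigma^\top+\nabla_w\sigma)]$, which has norm at most $2H+1$. The Hessian of the barrier has norm at most $A$, and $2H+1+A\le L$.

For part 2, concavity is immediate. Clipping can only move $q(s_j,a_j)$ closer to $G_j\in[0,1]$. For $q\in[0,1]^d$, the loss of an episode lies in $[0,H/2]$. The score formula then gives $\|\nabla_w\Psi\|\le\sqrt{2H}\,H/2\le L$.

For part 3, the gradients of the three terms in (1) have norms at most $\sqrt{2H}$, $A\sqrt S$ and $2\sqrt H$. Their sum is at most $L$. The last claim follows from (2) and $d_\pi\le1$. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 1

Every token has norm at most $\sqrt D$. On the unit ball around $\phi_0$, we have $\|P\|_2\le2$, $\|U\|_2\le2\sqrt{mD}$ and $\|b\|\le4\sqrt m$. The vector $\bar z\doteq Z\,\mathrm{softmax}(Z^\top Qy)$ is a convex combination of tokens. Hence $\|x\|\le3\sqrt D$ and $\|h_\phi\|\le10\sqrt m\,D$.

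The derivative of $\bar z$ with respect to $Q$ in a direction $E$ is $\Sigma Ey$, where $\Sigma$ is the covariance of the tokens under the attention weights. We have $\|\Sigma\|_2\le D$. The derivatives of $Ux+b$ with respect to $Q$, $P$, $U$ and $b$ therefore have operator norms at most $4\sqrt mD^2$, $2\sqrt mD$, $3\sqrt D$ and $1$. Their sum is at most $B$. ReLU is $1$-Lipschitz, and its backpropagated derivative lies in $[0,1]$. This proves the first requirement.

Softmax is $1$-Lipschitz, and $v$ is $(1+\sqrt A)$-Lipschitz in $(w,q)$. So $y$ is $3\sqrt D$-Lipschitz in $(w,q)$. At $\phi_0$, the vector $\bar z$ does not depend on $y$, and $\|U\|_2\le\sqrt{mD}$. This proves the second requirement. ∎

### B.2 Proof of Theorem 1

Let $\tau\doteq\eta N=1/(2LB^2)$. Write the updates as $W_{i+1}=W_i+\eta\Delta_i$ and $\phi_{i+1}=\phi_i+\eta\Delta_i^\phi$. By the chain rule,
$$\Delta_i=\frac1K\sum_k\hat g_kh_k^\top,\qquad \Delta_i^\phi=\frac1K\sum_k(\partial_\phi h_k)^\top W_i^\top\hat g_k .$$
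Here $h_k$ is the feature vector that produced thought $t_k$. Given everything before episode $k$, the mean of $\hat g_k$ is $g(w_{t_k},\tilde q_{t_k})$.

**Deterministic bounds.** We claim that $\|W_i\|\le1/B$ and $\|\phi_i-\phi_0\|\le1$ for all $i\le N$. Suppose this holds up to index $i<N$. In the corresponding runs, every $\tilde q_t$ lies in $[-1,2]^d$. Lemma 7 then gives, for $j\le i$,
$$\|\Delta_j\|\le LB,\qquad\|\Delta_j^\phi\|\le LB\|W_j\|. \tag{10}$$
Hence $\|W_{i+1}\|\le\tau LB\le1/B$ and $\|\phi_{i+1}-\phi_0\|\le\tau L\le1$. The claim follows by induction.

**From episodes to thoughts.** Let $\mathbb E_i$ denote expectation given $\mathcal M_i$ and everything before its run. Let $X_t$ be uniformly bounded and determined before the $t$-th coin is flipped. The event $\{t\le t_K\}$ is also determined before that flip. Therefore
$$\mathbb E_i\,\frac1K\sum_{k=1}^KX_{t_k}=\frac1{KT}\,\mathbb E_i\sum_{t=1}^{t_K}X_t,\qquad \mathbb E_i\,t_K=KT. \tag{11}$$

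**The actor head.** Take $X_t=\langle w_t-w_{t-1},\nabla F(w_t)\rangle$. By (4), the left side of (11) is $\mathbb E_i\langle W_i^{\mathrm a},\Delta_i^{\mathrm a}\rangle$. Smoothness gives
$$X_t\le F(w_t)-F(w_{t-1})+\tfrac12LB^2\|W_i^{\mathrm a}\|^2 .$$
The differences of $F$ telescope to at most $1$. Hence
$$\mathbb E_i\langle W_i^{\mathrm a},\Delta_i^{\mathrm a}\rangle\le\frac1T+\frac12LB^2\|W_i^{\mathrm a}\|^2 .$$
Let $\alpha\doteq\max_{i\le N}\mathbb E\|W_i^{\mathrm a}\|^2$. Expanding $\|W_i^{\mathrm a}+\eta\Delta_i^{\mathrm a}\|^2$ and summing over $i$ yields
$$\alpha\le\frac{2\tau}T+\tau LB^2\alpha+\frac{\tau^2L^2B^2}N=\frac1{LB^2T}+\frac\alpha2+\frac1{4B^2N}.$$
Since $L\ge4$, we obtain $B^2\alpha\le\varepsilon^4$.

**The critic head.** Take $X_t=\langle\tilde q_t-q_{t-1},\nabla_q\Psi(w_t,\tilde q_t)\rangle$. The left side of (11) is now $\mathbb E_i\langle W_i^{\mathrm c},\Delta_i^{\mathrm c}\rangle$. By part 2 of Lemma 7,
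$$X_t\le\Psi(w_t,\tilde q_t)-\Psi(w_t,q_{t-1})\le\Psi(w_t,q_t)-\Psi(w_{t-1},q_{t-1})+LB\|W_i^{\mathrm a}\| .$$
The differences of $\Psi$ telescope to at most $L$. Taking full expectations,
$$\mathbb E\langle W_i^{\mathrm c},\Delta_i^{\mathrm c}\rangle\le L/T+LB\sqrt\alpha\le2L\varepsilon^2 .$$
Expanding the square as before gives $B^2\,\mathbb E\|W_i^{\mathrm c}\|^2\le2\varepsilon^2+\varepsilon^4/4$. Adding the two heads gives $B^2\,\mathbb E\|W_i\|^2\le4\varepsilon^2$. Together with (10), this shows that for all $i\le N$,
$$B\,\mathbb E\|W_i\|\le2\varepsilon,\qquad\mathbb E\|\phi_i-\phi_0\|\le2\tau L\varepsilon\le\varepsilon. \tag{12}$$

**The average update.** Let $(w^-,q^-)$ be the thought preceding $(w,q)$, and let $\tilde q$ be the unclipped version of $q$. Since $W_N=\eta\sum_i\Delta_i$, Jensen's inequality and (12) give
$$\big\|\bar{\mathbb E}\big[g(w,\tilde q)\,h_{\phi_i}(Z,w^-,q^-)^\top\big]\big\|=\frac{\|\mathbb EW_N\|}\tau\le4LB\varepsilon .$$
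Both $\|(w,q)-(w^-,q^-)\|$ and $\|\tilde q-q\|$ are at most $B\|W_i\|$. Replacing $h_{\phi_i}(Z,w^-,q^-)$ by $h_{\phi_0}(Z,w,q)$ therefore changes the left side by at most $LB(\varepsilon+2\varepsilon)$. Replacing $\tilde q$ by $q$ then changes it by at most $2B\varepsilon\le LB\varepsilon$. The total is at most $8LB\varepsilon$. ∎

## C Proofs in Section 4

Throughout this appendix, $u\doteq q_\pi-q$.

### C.1 Proof of Lemma 2

Let $f$ be $f^{\mathrm c}$ with the true $r$ and $p$ in place of $\hat r$ and $\hat p$. Then $|f^{\mathrm c}-f|\le\beta$ entrywise. Along an episode of $\pi$, let $u_j\doteq u(s_j,a_j)$, with $u_j=0$ after termination. The Bellman equation for $q_\pi$ gives $f(s_j,a_j)=\mathbb E[u_j-u_{j+1}\mid s_j,a_j]$. Hence
$$\langle f,g^{\mathrm c}\rangle=\mathbb E\sum_{j=1}^Hu_j(u_j-u_{j+1})=\frac12\,\mathbb E\Big[u_1^2+\sum_{j=1}^H(u_j-u_{j+1})^2\Big].$$
Each $u_j$ is a sum of at most $H$ consecutive differences. By Cauchy–Schwarz, $\sum_ju_j^2\le H^2\sum_j(u_j-u_{j+1})^2$. Therefore
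$$\langle f^{\mathrm c},g^{\mathrm c}\rangle\ge\frac{\|u\|_\pi^2}{2H^2}-\|u\|_\pi\|\beta\|_\pi\ge\frac{\|u\|_\pi^2}{4H^2}-H^2\|\beta\|_\pi^2 .\qquad∎$$

### C.2 Proof of Lemma 3

Fix $(s,a)$. Abbreviate $\pi=\pi(a|s)$, $\mu=d_\pi(s)\in[0,1]$ and $\mathrm{Adv}=\mathrm{Adv}_\pi(s,a)\in[-1,1]$. The error of the estimated advantage is
$$\bar u\doteq\mathrm{Adv}-\big(q(s,a)-v(s)\big)=u(s,a)-\sum_{a'}\pi(a'|s)u(s,a').$$
By (2), $f^{\mathrm a}(s,a)\,g^{\mathrm a}(s,a)\ge Y-\lambda A$, where
$$Y\doteq\chi\,\frac{\mu\pi\,\mathrm{Adv}+\lambda}{\pi+\lambda}.$$
We show that $Y\ge\mu\,\mathrm{Adv}_+-\mu\pi\bar u^2/\lambda$ in each of four cases.

- **$\mathrm{Adv}\ge0$ and $\chi=1$.** Since $\mu\,\mathrm{Adv}\le1$, we have $Y\ge\mu\,\mathrm{Adv}$.
- **$\mathrm{Adv}\ge0$ and $\chi<1$.** Here $Y\ge0$ and $q-v<-\lambda/(4\pi)$. By AM–GM, $\mathrm{Adv}\le\bar u-\lambda/(4\pi)\le\pi\bar u^2/\lambda$. So the claimed lower bound is nonpositive.
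- **$\mathrm{Adv}<0$ and $\chi=0$.** Here $Y=0$ and $\mathrm{Adv}_+=0$.
- **$\mathrm{Adv}<0$ and $\chi>0$.** Here $q-v>-\lambda/(2\pi)$, so
$$\mu\pi\,\mathrm{Adv}+\lambda\ge\mu(\pi\,\mathrm{Adv}+\lambda)\ge\mu\Big(\pi\bar u+\frac\lambda2\Big)\ge-\frac{\mu\pi^2\bar u^2}{2\lambda}.$$
Since $0\le\chi/(\pi+\lambda)\le1/\pi$, we get $Y\ge-\mu\pi\bar u^2/(2\lambda)$.

A variance is at most the second moment, so $\sum_a\pi(a|s)\bar u(s,a)^2\le\sum_a\pi(a|s)u(s,a)^2$. Summing over the $d$ pairs $(s,a)$ proves the lemma. ∎

### C.3 Proof of Lemma 4

For each $(s,a)$, draw $K$ independent reward and next-state pairs in advance, and reveal one at each visit. The supremum defining $\beta$ is attained at a vertex $v'\in\{0,1\}^S$. For a fixed vertex and a fixed number $n\ge1$ of samples, the quantity inside the absolute value is the deviation of an average of $n$ independent variables in $[0,2]$. By Hoeffding's inequality, its square exceeds $\omega/n$ with probability at most $2e^{-\omega/2}$. A union bound over the $2^S$ vertices, $d$ pairs and $K$ values of $n$ proves the first claim for $n\ge1$. For $n=0$, use $\beta\le2$ and $\omega\ge4$.

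Given the past, episode $k$ visits $(s,a)$ with probability $d_{\pi_k}(s,a)$, and it does so at most once. Hence
$$\mathbb E\sum_k\frac{d_{\pi_k}(s,a)}{n_k^+(s,a)}=\mathbb E\sum_k\frac{\mathbf 1\{\text{episode $k$ visits $(s,a)$}\}}{n_k^+(s,a)}\le2+\log K\le2\iota .$$
Summing over $(s,a)$ proves the second claim.

Finally, take $\delta'=1/K$, so that $\omega\le6S\iota$. On the failure event, use $\|\beta_k\|_{\pi_k}^2\le4H$. The expectation in the third claim is then at most $12Sd\iota^2+4H\le14Sd\iota^2$. ∎

### C.4 Proof of Lemma 5

Call $x\mapsto\mathrm{ReLU}(\langle a,x\rangle+b')$ a *unit* if $a\in[-1,1]^3$ and $b'\in[-3,3]$.

**Approximation by units.** Let $\psi$ be $\Lambda$-Lipschitz and bounded by $\Lambda$ on $[0,1]^3$. Extend it by replacing each $x_l$ with $\min(|x_l|,1)$ on one centered period of the cosine, and then periodically. The extension is even and has the same bounds. Its product Fejér mean of order $n_1$ has the form
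$$\sum_{\nu\in\{-n_1,\dots,n_1\}^3}c_\nu\cos\langle\nu,x\rangle,\qquad|c_\nu|\le\Lambda .$$
The Fejér kernel has first absolute moment $O(\log n_1/n_1)$, so the uniform error is $O(\Lambda\log n_1/n_1)$.

On $[0,1]^3$, each cosine equals $\cos(n_1t)$ with $t=\langle\nu/n_1,x\rangle\in[-3,3]$. Its piecewise linear interpolant on a grid of mesh $1/n_2$ has error at most $n_1/n_2$. This interpolant is a combination of the constant unit $\mathrm{ReLU}(1)$ and $6n_2$ units $\mathrm{ReLU}(t-t')$, with coefficients bounded by $2n_1$.

Choose $n_1$ and then $n_2$ polynomially large in $(d,\Lambda,1/\zeta)$. Every coordinate of a $\Lambda$-simple $f$ is then within $\zeta/(4d)$ of a combination of units, each reading three coordinates of $x^0$. The absolute values of the coefficients sum to at most some $R=\mathrm{poly}(d,\Lambda,1/\zeta)$.

**Replacement by initial neurons.** For each set of three coordinates, divide $[-1,1]^3\times[-3,3]$ into cubes of side $1/n_3$, where $n_3\doteq\lceil16dR/\zeta\rceil$. There are $n_4\le48D^3n_3^4$ cells in total. Each initial neuron falls in a uniformly random cell, independently of the others. If $m\ge n_4\log(n_4/\delta)$, every cell is occupied with probability at least $1-\delta$. This event does not depend on $f$.

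Two units in the same cell differ by at most $4/n_3$ on $[0,1]^D$. Replacing each unit by a neuron from its cell adds error at most $4R/n_3\le\zeta/(4d)$ per coordinate. The resulting matrix has $\|V\|\le2dR$, and the total error over the $2d$ coordinates is at most $\zeta$. ∎

### C.5 Proof of Theorem 2

**The tests are simple.** The context has at most $\bar n\doteq KH+1$ columns. The vector $x^0$ contains the entries of $\pi$, $q$ and $v$. It also contains the visit counts, reward sums and transition counts, each divided by the number of columns. Let $x_{sa}$ and $x_{sas'}$ denote the visit and transition coordinates. Then
$$\hat p(s'|s,a)\,v(s')=\frac{x_{sas'}\,v(s')}{\max(x_{sa},1/\bar n)}.$$
This holds because $x_{sa}\ge1/\bar n$ if $(s,a)$ has been visited, and both sides vanish otherwise. On $[0,1]^3$, the right side is bounded by $\bar n$ and is $3\bar n^2$-Lipschitz. The same applies to $\hat r(s,a)$.

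The function $f^{\mathrm a}(s,a)$ depends only on $\pi(a|s)$, $q(s,a)$ and $v(s)$. It is bounded by $1/\lambda$ and is $8/\lambda^2$-Lipschitz. Hence $(f^{\mathrm a},0)$ and $(0,f^{\mathrm c})$ are $\Lambda$-simple with $\Lambda=8\bar n^2+S+2$.

**Applying orthogonality.** Apply Lemma 5 with $\zeta=1/(4H^2KL)$, so that $V_0=\mathrm{poly}(d,K)$. On its event, Theorem 1 gives, for either test $f$,
$$\bar{\mathbb E}\langle f,g\rangle\le\zeta L+\big\langle V,\ \bar{\mathbb E}[g\,h_{\phi_0}^\top]\big\rangle\le\frac1{4H^2K}+8LBV_0\varepsilon. \tag{13}$$

**The critic.** By Lemma 2, Lemma 4 and (13),
$$K\bar{\mathbb E}\|u\|_\pi^2\le4H^2K\,\bar{\mathbb E}\langle f^{\mathrm c},g^{\mathrm c}\rangle+56H^4Sd\iota^2\le57H^4Sd\iota^2+32H^2KLBV_0\varepsilon .$$

**The actor.** Lemma 6 and Assumption 1 give
$$J(\pi_*)-J(\pi)\le\kappa\sum_{s,a}d_\pi(s)\,\mathrm{Adv}_\pi(s,a)_+ .$$
By Lemma 3 and $\lambda=K^{-1/2}$, the left side of (5) is at most
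$$\kappa\Big(K\bar{\mathbb E}\langle f^{\mathrm a},g^{\mathrm a}\rangle+dA\sqrt K+\sqrt K\cdot K\bar{\mathbb E}\|u\|_\pi^2\Big).$$
By (13) and the critic bound, this is at most
$$\kappa\Big(1+dA\sqrt K+57H^4Sd\iota^2\sqrt K+40H^2K^{3/2}LBV_0\varepsilon\Big).$$
Both (5) and (6) follow with $C_{\mathrm{Thm2}}\doteq40H^2K^{3/2}LBV_0$. ∎

### C.6 Proof of Corollary 1

The choice of $T$ and $N$ gives $C_{\mathrm{Thm2}}\,\varepsilon\le1$. Pretraining uses $NKT$ forward passes in expectation and $NK$ backward passes, each of polynomial cost.

In part 1, $\mathcal M_i$ is independent of $\theta_i$, so the left side of (5) equals $\mathbb E\,\mathrm{Reg}(\hat\theta,\mathcal M)$. In part 2, average the inequality $\sup_{\mathcal M}\mathrm{Reg}(\theta_i,\mathcal M)\le\mathrm{Reg}(\theta_i,\mathcal M_i)+1$ over $i$ and apply (5). ∎

## D Proofs in Section 5

### D.1 Proof of Theorem 3

The task $\mathcal M_i$ is independent of $\theta_i$, and the agent observes it only through $Z$. Given $(Z,w,q)$, its law is therefore the posterior given $Z$. By the tower property,
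$$\bar{\mathbb E}\|\bar g\|^2=\bar{\mathbb E}\langle\bar g,g\rangle .$$

The likelihood of $Z$ depends only on the visit counts, reward sums, transition counts and start-state counts. The number of starts at a state is its number of visits minus the number of transitions into it. The vector $x^0$ determines all these counts, because its visit coordinates sum to $n/(n+1)$ when $Z$ contains $n$ transitions.

Only finitely many count vectors are possible. For each of them, $\bar g$ is a polynomial in $(\pi,q)$ by (2). By interpolation over the count vectors, $\bar g$ agrees with a single polynomial map of $x^0$.

Repeat the proof of Lemma 5 with $D$ coordinates in place of three. For large $m$, with probability at least $1-\delta$, it gives a matrix $V$ with $\|Vh_{\phi_0}-\bar g\|\le\xi/(2L)$. This matrix does not depend on $T$ or $N$. Theorem 1 then yields
$$\bar{\mathbb E}\|\bar g\|^2\le\xi/2+8LB\|V\|\varepsilon,$$
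which proves (7).

Since $\pi>0$, the equation $\bar g^{\mathrm c}=0$ is equivalent to the first equation in (8). That equation implies $\mathbb E_Z[d_\pi(s)\mathrm{Adv}_\pi(s,a)]=\bar d(s)(q(s,a)-v(s))$. Given this, dividing $\bar g^{\mathrm a}(s,a)=0$ by $\lambda\pi(a|s)$ shows that it is equivalent to the second equation. ∎

### D.2 Proof of Theorem 4

Let $\delta'\doteq\lambda/(8\rho K)$, so that $\omega\doteq\omega(\delta')=O(S(\iota+\log\rho))$. Define the radius $\varrho\doteq\sqrt{\omega/n^+}$. Let $\mathcal C(Z)$ be the set of tasks for which $\beta\le\varrho$ entrywise.

**Most episodes are good.** Call an episode *good* if, at its start,

1. the true task lies in $\mathcal C(Z)$,
2. the posterior mass outside $\mathcal C(Z)$ is at most $\lambda/8$, and
3. $\|\bar g\|\le\lambda/4$.

The posterior is always the one for the prior $\mathcal D$. Run $\hat\theta$ on a fresh task from $\mathcal D$ and select a uniformly random episode. This is the law underlying $\bar{\mathbb E}$.

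By Lemma 4, condition 1 fails with probability at most $\delta'$. The expected posterior mass outside $\mathcal C(Z)$ is therefore at most $\delta'$. By Markov's inequality, condition 2 fails with probability at most $8\delta'/\lambda=1/(\rho K)$. Likewise, condition 3 fails with probability at most $16K\bar{\mathbb E}\|\bar g\|^2\le1/(\rho K)$.

Drawing the task from $\mathcal D'$ multiplies each probability by at most $\rho$. Under $\mathcal D'$, the episodes that are not good thus contribute at most $3$ to the regret.

**Advantages across the confidence set.** Fix a good episode and a task in $\mathcal C(Z)$, whose quantities we mark with primes. Let $\bar\varrho\doteq\sum_{s,a}\pi(a|s)\varrho(s,a)$. Subtracting the two Bellman equations gives
$$q'_\pi-q_\pi=\big(r'-r+(p'-p)v'_\pi\big)+p\,(v'_\pi-v_\pi).$$
The first term is at most $2\varrho$ in absolute value, since both tasks lie in $\mathcal C(Z)$. Unroll this identity in the true task, where each state is visited at most once. We obtain $|v'_\pi-v_\pi|\le2\bar\varrho$ and $|q'_\pi-q_\pi|\le2\varrho+2\bar\varrho$. Hence
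$$\mathrm{Adv}'_\pi\ge\mathrm{Adv}_\pi-\Gamma,\qquad\Gamma(s,a)\doteq2\varrho(s,a)+4\bar\varrho .$$

**Regret of a good episode.** Fix $(s,a)$ and write $\pi=\pi(a|s)$. For tasks outside $\mathcal C(Z)$, the advantages differ by at most $2$. Condition 2 therefore gives
$$\mathbb E_Z\big[d'_\pi(s)\,\mathrm{Adv}'_\pi\big]\ge\bar d(s)(\mathrm{Adv}_\pi-\Gamma)-\lambda/4 .$$
By (2) and condition 3, the left side is at most $\lambda A-3\lambda/(4\pi)$. So $\bar d(s)(\mathrm{Adv}_\pi-\Gamma)\le\lambda A-\lambda/(2\pi)$. Since $1/\kappa\le\bar d(s)\le1$, AM–GM gives
$$\mathrm{Adv}_\pi\le\kappa\lambda A+\Gamma-\frac\lambda{2\pi}\le\kappa\lambda A+\frac{\pi\Gamma^2}{2\lambda}.$$
By Cauchy–Schwarz, $\bar\varrho^2\le S\sum_{s,a}\pi(a|s)\varrho(s,a)^2$. It follows that
$$\sum_{s,a}\pi(a|s)\Gamma(s,a)^2\le40S^2\sum_{s,a}\pi(a|s)\varrho(s,a)^2\le40\kappa S^2\|\varrho\|_\pi^2 .$$
Lemma 6 now gives $J(\pi_*)-J(\pi)\le\kappa\lambda AH+20\kappa S^2\|\varrho\|_\pi^2/\lambda$.

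Summing over episodes with the second claim of Lemma 4,
$$\mathbb E\,\mathrm{Reg}(\hat\theta,\mathcal M)\le3+\kappa AH\sqrt K+40\kappa S^2d\,\iota\,\omega\sqrt K .$$
This proves (9). ∎

### D.3 Proof of Corollary 2

Let $\mathcal D'$ be $\mathcal D$ conditioned on the stated neighborhood, so that $\mathcal D'\le\rho\mathcal D$. Fix a task $\mathcal M$ in that neighborhood.

An episode uses at most $1+2H\le3H$ draws from the task. The expected return of any policy therefore differs by at most $1/K^2$ between $\mathcal M$ and $\mathcal M_*$. For the same reason, runs of $K$ episodes on the two tasks can be coupled to agree with probability at least $1-1/K$. Hence, for every $\theta$,
$$\mathrm{Reg}(\theta,\mathcal M_*)\le\mathrm{Reg}(\theta,\mathcal M)+1+2/K .$$
Average over $\mathcal M\sim\mathcal D'$ and apply Theorem 4, using $K\ge2$. ∎
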